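# The Multidimensional Gaussian Sequential Rate-Distortion Problem Encodes General Semidefinite Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic sequential rate-distortion (SRD) function of a vector Gauss-Markov source is known to be semidefinite representable. We prove a converse. Any suitably scaled max-cut semidefinite program of order $m$ determines a source of dimension $2m$ whose SRD function has the value of that program, up to an explicit affine map, as its second coefficient at high distortion. Comparing this coefficient with a rational number is polynomial-time equivalent to general semidefinite feasibility. At low rates, the same programs are encoded to any prescribed accuracy by stable sources with a diagonal state matrix, and by stable sources with identity noise covariance, although reverse water-filling applies when both properties hold. In each of these classes, computing the SRD function to a given number of digits is P-hard. For time-invariant linear sensors with one output, computing the least rate to inverse-polynomial accuracy is NP-hard.

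**Index Terms.** Sequential rate-distortion function, Gauss-Markov process, semidefinite programming, reverse water-filling, computational complexity.

## I. Introduction

The sequential rate-distortion (SRD) function goes back to Gorbunov and Pinsker [1]. It is the least information rate at which a source can be reproduced causally with a given fidelity. Tatikonda, Sahai and Mitter [2] used it to bound the performance of zero-delay codes and of control over communication channels. They also proposed a reverse water-filling formula for vector Gauss-Markov sources.

Stavrou, Tanaka and Tatikonda [3] refuted that formula and proved that a semidefinite program (SDP) gives the correct value. This SDP is very special: its data are two square matrices and a scalar. One may therefore hope to replace it by something simpler, such as a corrected water-filling rule. This note shows that an exact method for this special SDP also decides general semidefinite feasibility.

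### A. Related Literature

The semidefinite approach is due to Tanaka *et al.* [4]. Later work has looked for more explicit solutions. Kostina and Hassibi [5] gave analytical bounds. Stavrou *et al.* [6] derived a water-filling characterization that can be evaluated exactly when all dimensions are active, as they are at high rate. Stavrou and Skoglund [7] describe the existence of an optimal reverse water-filling algorithm as a question open since [2], and obtain one under commutativity assumptions. They extend it to partially observed sources in [8], where it runs much faster than an SDP solver. We know of no earlier reduction from general SDPs to the SRD problem.

On the optimization side, we use the max-cut relaxation of Goemans and Williamson [9]. Bhardwaj, Chen and Narayanan [10, Cor. 7.5] reduce general semidefinite feasibility to the ellipsoid-fitting systems that describe faces of this relaxation. Our contribution is the step from the relaxation to the SRD problem. Choosing Kalman filter sensors from a given list is known to be NP-hard [11]. In our last result the sensor is unrestricted apart from its number of outputs.

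### B. Contributions

First, we construct sources with orthogonal state matrix whose SRD functions contain arbitrary max-cut SDP values in their high-distortion expansions. The error term is explicit (Theorem 1).

Second, we examine the two properties shared by the examples in [3], a diagonal state matrix and identity noise covariance. With either property alone, stable sources still encode every max-cut SDP to arbitrary accuracy (Theorem 2).

Third, we deduce the equivalence and hardness results stated in the abstract (Theorems 3 and 4).

Section II defines the problems, and Section III collects the known facts that we use. Section IV contains the results, and Section V concludes. The longer proofs are in the appendices.

**Notation.** $\mathbb S^p$ is the space of real symmetric $p\times p$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural.

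## II. Problem Formulation

### A. The Gaussian SRD function

Consider the $\mathbb R^p$-valued source
$$\mathbf x_{t+1}=A\mathbf x_t+\mathbf w_t,$$
where $\mathbf x_0$ is a nondegenerate centered Gaussian vector and $\mathbf w_t\sim\mathcal N(0,\Sigma_w)$ is independent white noise with $\Sigma_w\succ0$. For $D>0$, the asymptotic SRD function is
$$R(D)=\lim_{n\to\infty}\ \inf\ \frac1{n+1}I(\mathbf x^n;\mathbf y^n).$$
The infimum is over causal kernels $\mathbf P(dy_t|y^{t-1},x^t)$ with $\mathbb E\|\mathbf x_t-\mathbf y_t\|^2\le D$ for $0\le t\le n$.

### B. Semidefinite programs

*Semidefinite feasibility* (SDF) asks whether the system
$$X\succeq0,\qquad \langle F_k,X\rangle=b_k\quad\text{for all }k \tag{1}$$
has a solution $X\in\mathbb S^d$, given finitely many integer $F_k\in\mathbb S^d$ and integers $b_k$. Comparison of arithmetic circuits [12] and simple stochastic games [13] reduce to SDF. To our knowledge, no polynomial algorithm for it is known, even if each arithmetic operation has unit cost.

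A *bounded system* is (1) with the extra constraints $X_{ii}\le1$. A *candidate* is any $X\succeq0$ with all $X_{ii}\le1$. Its *residual* is $\operatorname{res}(X)=\max_k|\langle F_k,X\rangle-b_k|$.

Let $\mathcal E_m=\{Z\in\mathbb S^m: Z\succeq0,\ Z_{ii}=1\ \forall i\}$. Let $\mathcal B_m$ consist of the $B\in\mathbb S^m$ with zero diagonal and $\|B\|\le1/4$. The max-cut SDP with signed weights, and the discrete problem that it relaxes, are
$$\mu(B)=\min_{Z\in\mathcal E_m}\langle B,Z\rangle,\qquad \mu_1(B)=\min_{\sigma\in\{\pm1\}^m}\sigma^{\mathsf T}B\sigma .$$
Requiring $B\in\mathcal B_m$ only shifts and scales the objective. It gives $-m/4\le\mu(B)\le0$. Raising the diagonal entries of $Z$ preserves both $Z\succeq0$ and $\langle B,Z\rangle$. Hence
$$Z\succeq0,\quad \max_iZ_{ii}\le t\quad\Longrightarrow\quad\langle B,Z\rangle\ge t\,\mu(B). \tag{2}$$

A computation is *in NC* if it takes polylogarithmic time on polynomially many processors. P-hardness refers to NC reductions [14].

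## III. Prior Work on the SRD Function and on Semidefinite Feasibility

### A. Semidefinite representation

For $P\succ0$, define
$$Y(P)=APA^{\mathsf T}+\Sigma_w-P,\qquad r(P)=\tfrac12\log\det(APA^{\mathsf T}+\Sigma_w)-\tfrac12\log\det P .$$

**Lemma 1** ([3, Thm. 1 and eq. (17)], [4]). *The function $r$ is convex, and*
$$R(D)=\min\{r(P):\ P\succ0,\ Y(P)\succeq0,\ \operatorname{tr}P\le D\}. \tag{3}$$

This is the program of [3] with its auxiliary variable eliminated.

The feasible matrices $P$ are the steady-state Kalman filter error covariances, with trace at most $D$, of time-invariant sensors $E\mathbf x_t+\mathbf z_t$ with independent white Gaussian noise [4]. The correspondence is
$$E^{\mathsf T}\Sigma_z^{-1}E=P^{-1}-(P+Y(P))^{-1},$$
so the sensor needs $\operatorname{rank}Y(P)$ outputs. Let $R_1(D)$ be the infimum in (3) under the additional constraint $\operatorname{rank}Y(P)\le1$. It is the least steady-state rate of such a sensor with one output.

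### B. Two facts about semidefinite systems

**Lemma 2** (Porkolab and Khachiyan [15]). *There is a polynomial $\pi$ such that every feasible system (1) of binary length $L$ has a solution with $\operatorname{tr}X\le2^{2^{\pi(L)}}$.*

The next lemma is a quantitative counterpart of the reduction in [10]. We include a proof because we need its error bound.

**Lemma 3.** *Consider a bounded system whose data $F_k,b_k$ have $J\ge1$ nonzero entries, and put $m=2d+1+8J$. One can compute in NC a rational $B\in\mathcal B_m$ and a rational $\kappa\in(0,1]$ with the following properties.*

*(a) If the system is feasible, then $\mu(B)=-1/4$.*

*(b) A linear map sends each $Z\in\mathcal E_m$ to a candidate $X$ with $\langle B,Z\rangle\ge-1/4+\kappa\operatorname{res}(X)^2$.*

*In particular, $\mu(B)>-1/4$ if the system is infeasible.*

*Proof.* See Appendix A. ∎

## IV. Main Results

We show the following.

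(i) Every max-cut SDP appears exactly in the expansion of an SRD function.

(ii) The encoding persists, to any prescribed accuracy, when $A$ is diagonal or when $\Sigma_w=I$.

(iii) These encodings carry the hardness of SDF and of max-cut over to the SRD problem.

### A. The example

Let $p=2m$ and $\omega_k=2\arctan(k/p)$ for $1\le k\le m$. Let $U$ be the block diagonal matrix whose $k$th block is the rotation by $\omega_k$:
$$\frac1{p^2+k^2}\begin{bmatrix}p^2-k^2&-2pk\\2pk&p^2-k^2\end{bmatrix}.$$
For $B\in\mathcal B_m$, define
$$C=B\otimes\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad A=U,\qquad \Sigma_w=I+UCU^{\mathsf T}-C. \tag{4}$$
Then $\frac12I\preceq\Sigma_w\preceq\frac32I$ and $\operatorname{tr}\Sigma_w=p$.

This source consists of $m$ undamped oscillators with correlated noise. In steady state, the sensor must remove from each oscillator exactly the error energy that the noise supplies. These $m$ balance equations become the constraints $Z_{ii}=1$. Accordingly, let $Z(P)\in\mathbb S^m$ have unit diagonal and off-diagonal entries $Z(P)_{jk}=\frac12Y(P)_{2j-1,2k-1}$.

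**Theorem 1.** *Let $B\in\mathcal B_m$, and let $D=ps$ with $s\ge4p^2$. For the source (4),*
$$0\le R(D)-\frac p{2s}-\frac{\mu(B)-p/4}{s^2}\le\frac{7p^4}{s^3}. \tag{5}$$
*The same bounds hold with $R_1,\mu_1$ in place of $R,\mu$. Moreover, every minimizer $P$ of (3) satisfies $Z(P)\in\mathcal E_m$ and $\langle B,Z(P)\rangle\le\mu(B)+7p^4/s$.*

*Proof.* *Step 1: the dynamics.* The map $\mathcal TX=UXU^{\mathsf T}$ is orthogonal on $\mathbb S^p$. The eigenvalues $e^{\pm i\omega_k}$ of $U$ are distinct, so the fixed space of $\mathcal T$ is
$$\mathcal K=\{\operatorname{diag}(h)\otimes I_2:\ h\in\mathbb R^m\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal K$.

The eigenvalues of $\mathcal T$ on $\mathcal K^\perp$ have the form $e^{i\phi}$ with $\phi=\pm\omega_j\pm\omega_k\ne0$. On $[0,1/2]$, the derivative of $2\arctan$ lies in $[8/5,2]$. Thus $8/(5p)\le|\phi|\le2$, which gives $|1-e^{i\phi}|\ge1/p$ and $|1+e^{i\phi}|\ge1$. It follows that
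$$\|(1-\mathcal T)X\|_F\ge\|X\|_F/p\ \text{ on }\mathcal K^\perp,\qquad \|(1+\mathcal T)X\|_F\ge\|X\|_F\ \text{ on }\mathbb S^p. \tag{6}$$

*Step 2: the constraints.* Let $P$ be feasible. Since $\Pi\mathcal T=\Pi$, we have $\Pi Y(P)=\Pi\Sigma_w=I$. Each $2\times2$ diagonal block of $Y(P)$ therefore has trace $2$. The principal submatrix of $\frac12Y(P)$ on the odd indices is positive semidefinite with diagonal at most one. Hence
$$Z(P)\in\mathcal E_m,\qquad\langle C,Y(P)\rangle=2\langle B,Z(P)\rangle .$$
If $Y(P)$ has rank one, this submatrix is $\xi\xi^{\mathsf T}$ with $\xi\in[-1,1]^m$. The function $\xi^{\mathsf T}B\xi$ is affine in each coordinate, so in that case $\langle B,Z(P)\rangle\ge\mu_1(B)$.

*Step 3: the objective.* Put
$$W=U^{\mathsf T}\Sigma_wU=I+C-U^{\mathsf T}CU,\qquad M=P+W/2.$$
Then
$$\langle W,P\rangle=\operatorname{tr}P+\langle C,P-\mathcal TP\rangle=\operatorname{tr}P+\langle C,\Sigma_w-Y(P)\rangle .$$
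Since $\operatorname{tr}C=0$ and $\mathcal T$ is orthogonal,
$$\langle C,\Sigma_w\rangle=-\tfrac12\|\mathcal TC-C\|_F^2,\qquad \|W\|_F^2=p+\|\mathcal TC-C\|_F^2 .$$
Consequently,
$$\langle W,M\rangle=\operatorname{tr}P+p/2-2\langle B,Z(P)\rangle. \tag{7}$$

Let $\lambda_i>0$ be the eigenvalues of $P^{-1}W$. Then
$$2r(P)=\sum_i\log(1+\lambda_i),\qquad\langle W,M^{-1}\rangle=\sum_i\frac{2\lambda_i}{2+\lambda_i}.$$
The function $\log(1+\lambda)-2\lambda/(2+\lambda)$ vanishes at zero. Its derivative is $\lambda^2/((1+\lambda)(2+\lambda)^2)$, which lies in $[0,\lambda^2/4]$. We also have the identity
$$M^{-1}=\frac2sI-\frac M{s^2}+\frac{(M-sI)^2M^{-1}}{s^2}.$$
Combining these facts with (7) and $\operatorname{tr}W=p$ gives
$$2r(P)=\frac{2p}s-\frac{\operatorname{tr}P+p/2-2\langle B,Z(P)\rangle}{s^2}+e_1+e_2, \tag{8}$$
where
$$0\le e_1\le\frac1{12}\sum_i\lambda_i^3,\qquad e_2=\frac{\langle W,(M-sI)^2M^{-1}\rangle}{s^2}\ge0 .$$
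As $\operatorname{tr}P\le ps$, we obtain
$$r(P)\ge\frac p{2s}+\frac{\langle B,Z(P)\rangle-p/4}{s^2}. \tag{9}$$
By Step 2, this proves the lower bounds on $R$ and $R_1$.

*Step 4: achievability.* Given $Z\in\mathcal E_m$, put $Y=2Z\otimes\operatorname{diag}(1,0)$. Then $\Sigma_w-Y\in\mathcal K^\perp$. Both $\Sigma_w$ and $Y$ are positive semidefinite with trace $p$, so $\|\Sigma_w-Y\|_F\le\sqrt2\,p$. By (6), there is $\Delta\in\mathcal K^\perp$ with
$$(1-\mathcal T)\Delta=\Sigma_w-Y,\qquad\|\Delta\|_F\le\sqrt2\,p^2 .$$
The matrix $P=sI+\Delta$ satisfies $P\succeq\frac s2I$, $\operatorname{tr}P=ps$, $Y(P)=Y$ and $Z(P)=Z$.

For this $P$ we have $\lambda_i\le3/s$, $\|M^{-1}\|\le2/s$ and $\|M-sI\|_F\le\sqrt2p^2+p/2\le2p^2$. Therefore
$$e_1+e_2\le\frac{9p/4+12p^4}{s^3}\le\frac{14p^4}{s^3}.$$
With an optimal $Z$, (8) gives the upper bound on $R$. With $Z=\sigma\sigma^{\mathsf T}$ for an optimal sign vector $\sigma$, the matrix $Y$ has rank one, and (8) gives the upper bound on $R_1$. The statement about minimizers follows from (5) and (9). ∎

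**Remark 1.** The formula refuted in [3] is
$$\widetilde R(D)=\tfrac12\log\det\big(AA^{\mathsf T}+\tfrac pD\Sigma_w\big).$$
It was asserted whenever $\frac DpI\preceq\frac DpAA^{\mathsf T}+\Sigma_w$, which for the source (4) means for every $D$. Expanding $\widetilde R$ and using (5) gives
$$\lim_{D\to\infty}\frac{D^2}{p^2}\big(\widetilde R(D)-R(D)\big)=-\mu(B)-\tfrac14\|\Sigma_w-I\|_F^2 .$$
On these sources the formula is right to first order. Correcting its next term amounts to evaluating an arbitrary max-cut SDP.

### B. Diagonal dynamics and identity noise covariance

Suppose that $A$ is diagonal and $\Sigma_w=I$. Then (3) is convex and invariant under sign changes of the coordinates, so a diagonal $P$ is optimal. The problem reduces to finding a single water level, as in [7]. The next theorem treats the sources with just one of these properties.

**Theorem 2.** *Let $B\in\mathcal B_m$ and $0<\beta\le1/2$. One can construct a source, a distortion $D>0$, and numbers $c_1>0$ and $c_2$ such that*
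$$|c_1R(D)+c_2-\mu(B)|\le65m^4\beta .$$
*The source can be chosen in either of the following classes:*

*(a) $p=m$, and $A$ is diagonal with diagonal entries in $(0,1)$;*

*(b) $p=2m$, $\Sigma_w=I$, and $\|A\|<1$.*

*The construction uses $m^{O(1)}$ arithmetic operations. For rational $B$ and $\beta$, its output is rational and computable in NC.*

*Proof.* See Appendix B. ∎

### C. Computational consequences

By *the three classes* we mean the sources (4) and the two classes of Theorem 2.

**Theorem 3.**

*(a) The following problem is equivalent to SDF under polynomial-time many-one reductions. Given rational $B\in\mathcal B_m$ and rational $c$, decide whether the source (4) satisfies*
$$\lim_{D\to\infty}D^2\Big(R(D)-\frac{p^2}{2D}\Big)\le c .$$

*(b) In each of the three classes, one exact value of $R$ decides an SDF instance of length $L$. Constructing the source and $D$, and reading off the answer, take $L^{O(1)}$ arithmetic operations and comparisons. The numbers involved may have exponential binary length.*

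*(c) In each of the three classes, a bounded system and a rational $\zeta\in(0,1]$ can be converted in NC into a rational source of dimension $O(d+J)$ and rationals $D>0$ and $r_-<r_+$ such that:*

- *$R(D)\le r_-$ if the system is feasible;*
- *$R(D)\ge r_+$ if every candidate has residual at least $\zeta$.*

*(d) In each of the three classes, computing $R(D)$ within $2^{-k}$ is P-hard, for rational data and $k$ given in unary.*

*Proof.* See Appendix C. ∎

Part (b) makes no assumption about how $R$ is evaluated. Suppose that some procedure evaluates it exactly, on any one of the three classes, in $p^{O(1)}$ steps. The steps may include eigendecompositions, Riccati equations and water-level searches. Then polynomially many steps of the same kinds, together with arithmetic and comparisons, decide every instance of SDF.

The last theorem shows that, unless P = NP, the tractability of (3) is lost when the number of sensor outputs is limited.

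**Theorem 4.** *For rational sources of the form (4), it is NP-hard to compute $R_1(7p^6)$ within $p^{-11}/100$.*

*Proof.* Take a simple graph with $m$ vertices, $\ell$ edges and maximum cut size $\chi$. Let $B$ be its adjacency matrix divided by $4m$. Then $B\in\mathcal B_m$ and $\mu_1(B)=(\ell/2-\chi)/m$. Thus $\mu_1(B)$ lies on a known grid of spacing $2/p$.

Put $s=7p^5$. By Theorem 1,
$$s^2R_1(ps)-ps/2+p/4\in[\mu_1(B),\ \mu_1(B)+1/p].$$
The permitted error changes the left side by less than $1/(2p)$. This locates $\mu_1(B)$ in an interval shorter than $2/p$, and so determines $\chi$. Computing $\chi$ is NP-hard [16]. ∎

## V. Conclusions

The reduction in [3] from the Gaussian SRD problem to semidefinite programming has a converse. General semidefinite feasibility is encoded in the SRD function, even when the state matrix is orthogonal or diagonal, or the noise covariance is the identity.

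Our instances lie at low rates, so the results are consistent with the high-rate solution of [6]. They are also consistent with efficient numerical approximation of $R$. Exact SDF-hardness is proved for an asymptotic coefficient, and for a single value when arithmetic has unit cost. We have not proved it for a single value with data of polynomial binary length. Theorem 4 does not cover time-varying sensors.

## Appendix A: Proof of Lemma 3

Set $X_{00}=1$. Write each expression $\langle F_k,X\rangle-b_k$ as a sum of terms $c_jX_{\alpha_j\alpha_j'}$, one for each nonzero entry of the data. Order the terms of each equation cyclically, and let $j^-$ be the predecessor of $j$. Put $\gamma=2\sum_{j=1}^J(|c_j|+1)$.

Introduce symbols $x_0,\dots,x_d$, $\xi_1,\dots,\xi_d$, and $f_j,g_j$ for each term. Abbreviate
$$u_j=(c_jx_{\alpha_j}+x_{\alpha'_j})/\gamma,\qquad v_j=(c_jx_{\alpha_j}-x_{\alpha'_j})/\gamma .$$
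Consider the following $m$ linear forms in these symbols, taken with all choices of signs:
$$x_0,\qquad x_i\pm\xi_i,\qquad f_{j^-}\pm g_j\pm u_j,\qquad f_j\pm g_j\pm v_j. \tag{10}$$

Let $V$ be their coefficient matrix. It has a left inverse $V^-$, which reads $x_0$ from the first form, recovers $x_i,\xi_i$ as signed means of $x_i\pm\xi_i$, and recovers $f_j,g_j$ as signed means of $f_j\pm g_j\pm v_j$. Define
$$\Omega=(I-VV^-)^{\mathsf T}(I-VV^-),\qquad B=\frac{\Omega-\operatorname{diag}(\Omega_{ii})}{4\operatorname{tr}\Omega},\qquad\kappa=\frac1{4m\gamma^4\operatorname{tr}\Omega}.$$
These are computable in NC. There are more forms than symbols, so $I-VV^-$ is a nonzero idempotent and $\operatorname{tr}\Omega\ge1$. Both $\Omega$ and its diagonal part lie between $0$ and $(\operatorname{tr}\Omega)I$, so $B\in\mathcal B_m$. For $Z\in\mathcal E_m$,
$$\langle B,Z\rangle=-\frac14+\frac{\langle\Omega,Z\rangle}{4\operatorname{tr}\Omega}\ge-\frac14. \tag{11}$$

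*Proof of (a).* Let $x_1,\dots,x_d$ be vectors whose Gram matrix solves the system, and let $x_0$ be a unit vector. Then
$$\|u_j\|^2-\|v_j\|^2=4c_jX_{\alpha_j\alpha'_j}/\gamma^2, \tag{12}$$
and both $\sum_j\|u_j\|^2$ and $\sum_j\|v_j\|^2$ are at most $1/4$. Choose $\xi_i,f_j,g_j$ along new, mutually orthogonal directions, with
$$\|\xi_i\|^2=1-X_{ii},\qquad\|f_j\|^2=\tfrac12+\sum_{l\le j}\big(\|u_l\|^2-\|v_l\|^2\big),\qquad\|g_j\|^2=1-\|f_j\|^2-\|v_j\|^2 .$$
The sum runs within the equation containing $j$. All three right sides are nonnegative.

By (12), the last $f_j$ of each equation has squared norm $1/2$. Hence $\|f_{j^-}\|^2+\|u_j\|^2=\|f_j\|^2+\|v_j\|^2$ for every $j$, and all the vectors (10) have unit length. Their Gram matrix $Z\in\mathcal E_m$ has its range in that of $V$. Thus $\langle\Omega,Z\rangle=0$, and (11) gives $\mu(B)=-1/4$.

*Proof of (b).* Let $Z$ be the Gram matrix of unit vectors $z_1,\dots,z_m$. Assign vectors to the symbols by applying $V^-$ to the $z_l$. Then $\|x_0\|=1$ and $\|x_i\|\le1$. The Gram matrix $X$ of $x_1,\dots,x_d$ is a candidate, depends linearly on $Z$, and satisfies (12).

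Let $\hat z_l$ be the resulting values of the forms (10). Then
$$\delta^2:=\sum_l\|z_l-\hat z_l\|^2=\langle\Omega,Z\rangle.$$
For term $j$, take the mean of $\|\hat z_l\|^2$ over its first four forms and subtract the mean over its last four. The result is
$$\|f_{j^-}\|^2-\|f_j\|^2+4c_jX_{\alpha_j\alpha'_j}/\gamma^2 .$$
The $f$ terms cancel when we sum over one equation. Hence
$$\frac4{\gamma^2}\operatorname{res}(X)\le\frac14\sum_l\big|\|\hat z_l\|^2-1\big|\le\frac14\big(2\sqrt m\,\delta+\delta^2\big).$$
For $\delta\le1$, this gives $\operatorname{res}(X)\le\gamma^2\sqrt m\,\delta$. For $\delta>1$, the same bound follows from $\operatorname{res}(X)\le\sum_j|c_j|\le\gamma$. Substituting it into (11) proves (b). The final assertion of the lemma follows because the minimum defining $\mu(B)$ is attained. ∎

## Appendix B: Proof of Theorem 2

We first expand $R$ near the distortion at which it vanishes. For $\|A\|<1$, define $\Sigma$ and $G\succeq I$ by
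$$\Sigma=A\Sigma A^{\mathsf T}+\Sigma_w,\qquad G=A^{\mathsf T}GA+I .$$
For $Y\succeq0$, put $\Delta=\sum_{k\ge0}A^kY(A^{\mathsf T})^k$ and
$$Q(Y)=\operatorname{tr}\big[(\Sigma^{-1}\Delta)^2\big]-\operatorname{tr}\big[(\Sigma^{-1}A\Delta A^{\mathsf T})^2\big].$$

**Lemma 4.** *If $0<\delta\|\Sigma^{-1}\|\le1/2$, then*
$$\Big|2R(\operatorname{tr}\Sigma-\delta)-\min_{Y\succeq0,\ \langle G,Y\rangle=\delta}\big\{\langle\Sigma^{-1},Y\rangle+\tfrac12Q(Y)\big\}\Big|\le\big(\delta\|\Sigma^{-1}\|\big)^3 .$$

*Proof.* The equation $Y(P)=Y$ has the unique solution $P=\Sigma-\Delta$, and $\operatorname{tr}\Delta=\langle G,Y\rangle$. The distortion constraint therefore reads $\langle G,Y\rangle\ge\delta$.

The function $r$ is convex, nonnegative on the feasible set, and zero at $\Sigma$. Scaling $Y$ down cannot increase it, so we may impose $\langle G,Y\rangle=\delta$. Under this constraint, $0\preceq A\Delta A^{\mathsf T}\preceq\Delta$, and the eigenvalues of $\Sigma^{-1}\Delta$ sum to at most $\delta\|\Sigma^{-1}\|\le1/2$. In particular, $P\succ0$ holds automatically. Now
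$$2r(P)=\log\det(I-\Sigma^{-1}A\Delta A^{\mathsf T})-\log\det(I-\Sigma^{-1}\Delta).$$
Apply $0\le-\log(1-x)-x-x^2/2\le x^3$, valid on $[0,1/2]$, to the eigenvalues in both terms. The linear and quadratic parts give $\langle\Sigma^{-1},Y\rangle+\frac12Q(Y)$. The two remainders have opposite signs, and each has magnitude at most $(\delta\|\Sigma^{-1}\|)^3$. ∎

Both constructions are families of sources with a small parameter $\epsilon$. A subscript $0$ denotes the value at $\epsilon=0$. In this appendix, $O(\epsilon^k)$ denotes a quantity of norm at most $\beta^{-Nm}\epsilon^k$ for all $0<\epsilon\le\beta^{Nm}$, where $N$ is an absolute constant.

In each construction, the quantities $p$, $(1-\|A_0\|^2)^{-1}$, $\Sigma_0^{\pm1}$, $G_0$, and the parameters $H,S,\lambda,\tau^{\pm1}$ introduced below are $O(1)$ in this sense. Every expansion is obtained from them by a bounded number of sums, products and Neumann series. A single $N$ therefore suffices.

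We shall arrange that
$$\Sigma^{-1}=\lambda G+\epsilon H+O(\epsilon^2), \tag{13}$$
and take $D=\operatorname{tr}\Sigma-\epsilon\tau$. Apply Lemma 4 with $\delta=\epsilon\tau$, and replace $Y$ by $\epsilon Y$. The new variable satisfies $\operatorname{tr}Y\le\langle G,Y\rangle=\tau$. Rescaling each $Y$ by a factor $1+O(\epsilon)$ maps this constraint set onto the one with $G_0$ in place of $G$. We obtain
$$2R(D)=\lambda\tau\epsilon+\nu\epsilon^2+O(\epsilon^3),\qquad \nu=\min_{Y\succeq0,\ \langle G_0,Y\rangle=\tau}\big\{\langle H,Y\rangle+\tfrac12Q_0(Y)\big\}. \tag{14}$$
It remains to relate $\nu$ to $\mu=\mu(B)$.

*Construction (a).* Put $t_i=\beta^{4i}$ and $A=\operatorname{diag}(a_i)$, where $a_i=(1-t_i)/(1+t_i)$. Then $G=(I-A^2)^{-1}$. Define
$$\Gamma=\operatorname{diag}\Big(\frac{2\beta^{3i}}{1+t_i}\Big),\qquad q_{ij}=\frac{\sqrt{t_it_j}\,(1+t_it_j)}{t_i+t_j},\qquad\tau=\sum_{i=1}^m\beta^{2i}.$$
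Here $\sqrt{t_it_j}=\beta^{2i+2j}$. We have $G_{ii}\Gamma_{ii}^2=\beta^{2i}$, $q_{ii}\ge1/2$, and $0<q_{ij}\le2\beta^2$ for $i\ne j$. Choose
$$H=\Gamma^{-1}\big(\beta B-\operatorname{diag}(q_{ii})\big)\Gamma^{-1},\qquad\Sigma=(G+\epsilon H)^{-1},\qquad\Sigma_w=\Sigma-A\Sigma A .$$
Then $\Sigma_w=G^{-2}+O(\epsilon)\succ0$, and (13) holds with $\lambda=1$.

Substitute $Y=\Gamma Z\Gamma$. Since $\Delta_{ij}=Y_{ij}/(1-a_ia_j)$,
$$Q_0(Y)=\sum_{i,j}G_{ii}G_{jj}\frac{1+a_ia_j}{1-a_ia_j}Y_{ij}^2=\sum_{i,j}q_{ij}Z_{ij}^2 .$$
Thus $\nu+\frac12\sum_iq_{ii}$ is the minimum of
$$\beta\langle B,Z\rangle+\tfrac12\sum_iq_{ii}(Z_{ii}-1)^2+\tfrac12\sum_{i\ne j}q_{ij}Z_{ij}^2$$
over $Z\succeq0$ with $\sum_i\beta^{2i}Z_{ii}=\tau$.

A matrix $Z\in\mathcal E_m$ attaining $\mu$ is admissible and gives at most $\beta\mu+m^2\beta^2$. For any admissible $Z$, put $e=\max_i|Z_{ii}-1|$. By (2), the objective is at least
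$$\beta\mu(1+e)+e^2/4\ge\beta\mu-\beta^2\mu^2.$$
Therefore
$$\Big|\frac1\beta\Big(\nu+\frac12\sum_iq_{ii}\Big)-\mu\Big|\le m^2\beta. \tag{15}$$

*Construction (b).* Use $U,C,\mathcal T,\Pi$ from Section IV-A. Put
$$\rho=1-\beta,\qquad\eta=1-\rho^2\in[\beta,2\beta],\qquad\tau=p/\eta,\qquad H=(1-\rho^4)\beta C .$$
Take $\Sigma_w=I$ and $A=\rho U(I+\epsilon S)$, where
$$S=-\frac{(1+\mathcal T)^{-1}\mathcal MH}{2\rho^2\eta^2},\qquad\mathcal M=(1-\rho^2\mathcal T)(1-\rho^2\mathcal T^{-1}).$$
By (6), $S\in\mathbb S^p$ is well defined and $O(1)$. Hence $\|A\|=\rho+O(\epsilon)<1$.

Write $\Sigma=I/\eta+\epsilon\Sigma_1+O(\epsilon^2)$ and $G=I/\eta+\epsilon G_1+O(\epsilon^2)$. Their defining equations give
$$(1-\rho^2\mathcal T)\Sigma_1=\frac{2\rho^2}\eta\mathcal TS,\qquad(1-\rho^2\mathcal T^{-1})G_1=\frac{2\rho^2}\eta S .$$
It follows that $\mathcal M(\Sigma_1+G_1)=2\rho^2(1+\mathcal T)S$. Since $\mathcal M$ is invertible, $-\eta^2(\Sigma_1+G_1)=H$. Together with $\Sigma^{-1}=\eta I-\epsilon\eta^2\Sigma_1+O(\epsilon^2)$, this gives (13) with $\lambda=\eta^2$.

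The constraint in (14) is now $\operatorname{tr}Y=p$, and
$$Q_0(Y)=(1-\rho^4)\,\eta^2\,\|(1-\rho^2\mathcal T)^{-1}Y\|_F^2 .$$
The operator $1-\rho^2\mathcal T$ equals $\eta$ on $\mathcal K$. On $\mathcal K^\perp$ its inverse has norm at most $2p$, because
$$|1-\rho^2e^{i\phi}|^2=\eta^2+\rho^2|1-e^{i\phi}|^2\ge1/(4p^2).$$
Also $\|Y\|_F\le p$ and $\|\Pi Y\|_F^2=p+\|\Pi Y-I\|_F^2$. Thus $\nu/(1-\rho^4)-p/2$ is the minimum of
$$\beta\langle C,Y\rangle+\tfrac12\|\Pi Y-I\|_F^2+\psi(Y),\qquad\text{where }0\le\psi(Y)\le8p^4\beta^2 .$$

Taking $Y=2Z\otimes\operatorname{diag}(1,0)$, with $Z$ attaining $\mu$, gives at most $2\beta\mu+8p^4\beta^2$. For any admissible $Y$, put $e=\|\Pi Y-I\|$. The diagonal entries of $Y$ are at most $2(1+e)$, and $\|\Pi Y-I\|_F^2\ge2e^2$. By (2), the objective is at least
$$2\beta\mu(1+e)+e^2\ge2\beta\mu-\beta^2\mu^2.$$
Therefore
$$\Big|\frac1{2\beta}\Big(\frac\nu{1-\rho^4}-\frac p2\Big)-\mu\Big|\le4p^4\beta=64m^4\beta. \tag{16}$$

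*Completion.* In (15) or (16), replace $\nu$ by $(2R(D)-\lambda\tau\epsilon)/\epsilon^2$. This defines $c_1>0$ and $c_2$, and by (14) it adds an error $O(\epsilon)$. Take $\epsilon=\beta^{N'm}$ with $N'$ a sufficiently large absolute integer. Then all the smallness conditions above hold, and the added error is at most $\beta$.

The constructions require only powers of $\beta$ with exponents $O(m)$, matrix arithmetic, and a bounded number of inversions of matrices of order at most $p^2$. These take polynomially many arithmetic operations, and are in NC for rational data [17]. ∎

## Appendix C: Proof of Theorem 3

We begin with a common step. Suppose that $g\in(0,1]$ is given, and that either $\mu(B)=-1/4$ or $\mu(B)\ge-1/4+g$. Use Theorem 1 with $s=21p^4/g$, or Theorem 2 with $\beta=g/(195m^4)$. In each of the three classes, we obtain
$$|c_1R(D)+c_2-\mu(B)|\le g/3$$
with known $c_1>0$ and $c_2$. The two cases then give, respectively,
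$$R(D)\le r_-:=\frac{-1/4+g/3-c_2}{c_1},\qquad R(D)\ge r_+:=\frac{-1/4+2g/3-c_2}{c_1}. \tag{17}$$

*Proof of (a).* By Theorem 1, the limit equals $p^2(\mu(B)-p/4)$. Whether it is at most $c$ is an instance of SDF, after adding a slack variable and clearing denominators.

Conversely, take an instance (1) of length $L$, and put $N=\lceil\pi(L)\rceil$. We make it bounded by the repeated-squaring device of Khachiyan (see [15]). Consider a positive semidefinite matrix with diagonal blocks $X'$ and
$$\begin{bmatrix}\theta_i&\theta_{i-1}\\\theta_{i-1}&1\end{bmatrix},\qquad i=1,\dots,N,$$
subject to $2\theta_0=1$ and $\langle F_k,X'\rangle=b_k\theta_N$. The block pattern is imposed by linear equations, and entries outside the blocks are free. Require all diagonal entries to be at most one.

Any solution has $\theta_N\ge2^{-2^N}>0$, so $X'/\theta_N$ solves (1). If (1) is feasible, take $X$ from Lemma 2 and set $\theta_i=2^{-2^i}$, $X'=\theta_NX$, and the free entries to zero. This solves the bounded system.

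Lemma 3 now gives $B$ such that (1) is feasible exactly when $\mu(B)\le-1/4$. Take $c=-p^2(p+1)/4$.

*Proof of (b).* Use the same $B$, and suppose that $\mu(B)>-1/4$. The identity matrix is strictly feasible for $\mathcal E_m$. By SDP duality, there is $y$ with $B-\operatorname{diag}(y)\succeq0$ and $\sum_iy_i=\mu(B)$. Hence the system
$$\Lambda\succeq0,\qquad t\ge0,\qquad\Lambda_{ij}=tB_{ij}\ \ (i\ne j),\qquad t/4-\operatorname{tr}\Lambda=1$$
has the solution $t=(\mu(B)+1/4)^{-1}$, $\Lambda=t(B-\operatorname{diag}(y))$. By Lemma 2, it has a solution with $t\le2^{2^{N'}}$, where $N'=L^{O(1)}$ is an integer determined by the length of the system.

For that solution and every $Z\in\mathcal E_m$,
$$t\big(\langle B,Z\rangle+1/4\big)=\langle\Lambda,Z\rangle+1\ge1 .$$
Thus $\mu(B)\ge-1/4+g$ with $g=2^{-2^{N'}}$. This number is obtained by $N'$ squarings, and (17) then decides the instance.

*Proof of (c).* Apply Lemma 3, and then (17) with $g=\kappa\zeta^2$.

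*Proof of (d).* We use the standard linear encoding of the P-complete NAND circuit value problem [14]. Number the $N$ nodes of a circuit in topological order. Represent their values, and all slack variables, by diagonal entries of $X$. Fix the inputs by equations, and require the output to equal one. For each gate $z=\operatorname{NAND}(x,y)$, impose
$$z+x-1=\sigma_1,\qquad z+y-1=\sigma_2,\qquad2-x-y-z=\sigma_3,$$
with new slack variables $\sigma_1,\sigma_2,\sigma_3$. If the circuit outputs one, its true values solve this bounded system.

Now consider a candidate with residual $\zeta$. Its diagonal entries lie in $[0,1]$. The deviation of a gate from its true value is therefore at most $\zeta$ plus the sum of the deviations of its two inputs. By induction, node $i$ deviates by at most $(2^i-1)\zeta$. If the circuit outputs zero, the output equation forces $\zeta\ge2^{-N}$.

Apply (c) with $\zeta=2^{-N}$. The rationals $r_-<r_+$ have polynomial length, so polynomially many digits of $R(D)$ determine the output of the circuit. ∎
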